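\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{pro}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{\bf Threshold Policies for Coordinated Vehicle Platooning:\\
A Short Proof of Discounted Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles that reach a highway junction according to a renewal process can save fuel by joining the vehicle ahead.
Xiong, Sha and Jin showed that a threshold policy maximizes the infinite-horizon discounted reward when merging earns a fixed positive bonus and the rest of the reward is concave and tends to $-\infty$ at both ends of its domain.
We give a self-contained proof of this theorem in about one page.
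The intermediate value theorem selects a level at which to cut the reward function.
The surplus above that level is then bounded by a telescoping sum, and the shortfall on the left is bounded path by path.
The proof needs no finite-horizon problem, Bellman optimality equation, or optimal stopping theory.
It covers every initial state and every inter-arrival distribution, and it also yields the known bounds on the policy parameters and an explicit value function.
\end{abstract}

\section{Introduction}

A vehicle in a platoon uses less fuel than one that drives alone, but joining a platoon requires a change of speed, which has a cost and affects the options of the next vehicle.
Xiong, Sha and Jin \cite{xsj} modeled this trade-off at a single junction as a discounted Markov decision process (MDP) with renewal arrivals and a concave reward.
Their main theorem says that two numbers $\theta$ and $c$ describe an optimal policy: a vehicle merges if its predicted headway is at most $\theta$, and otherwise it uses the fixed time reduction $c$.
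This policy was later used for coordination in networks \cite{xwsj}.

In this paper, we prove that theorem by a short direct argument.
The proofs to compare with come mostly from inventory theory.
If the negative of the headway is read as a stock level, the inter-arrival time as a demand, and the lost platooning bonus as a setup cost $K$, then the model is the classical fixed-cost inventory model, with a one-period cost that is infinite on a half-line.
The threshold policy becomes the $(s,S)$ policy with reorder point $-\theta$ and order-up-to level $-c$.

Earlier proofs follow two main routes.
The first studies the optimal value function.
Scarf \cite{scarf} used induction on the horizon and $K$-convexity, and Iglehart \cite{iglehart} passed to the infinite horizon.
Veinott \cite{veinott} replaced $K$-convexity by two inequalities that hold for unimodal costs.
Tijms \cite{tijms} and Feinberg and Liang \cite{fl} treated such costs over an infinite horizon.
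The proof in \cite{xsj} is close to Veinott's; compare its Lemmas 2--4 with \cite[Lemmas 3.6--3.8]{fl}.
The arguments of \cite{xsj,fl} need an induction, together with the optimality equation and the convergence of value iteration for unbounded costs.

The second route constructs a candidate value function and verifies it.
This is the work closest to ours.
Zheng's simple proof \cite{zheng}, for integer demands, builds a solution of the optimality equation from a best $(s,S)$ policy.
Benkherouf \cite{benkherouf} and Bensoussan \cite{bensoussan} solve a renewal equation for each reorder point, match the depth of the solution to $K$, and check a quasi-variational inequality.
For the average cost, Feng and Xiao \cite{fx} compute the policy by searching over a cost level, and van Foreest and Kilic \cite{fk} combine such a search with optimal stopping to give an elementary proof.
Once the candidate $V$ is built, this route requires a further argument to show that no jump can gain more than it costs.
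In platooning notation, the required inequality is
\begin{align}
\label{eq_drop}
V(a)-V(s)\le K\qquad\text{for all } a<s.
\end{align}

We borrow from the second route the idea of tuning one scalar until a renewal sum has maximum $K$.
The same condition drives the recursive approximation algorithm of \cite{xsj}.
Our use of a bounded auxiliary function is also in the spirit of Zheng's relaxed model, in which stock may be discarded.
What we add is a way to dispense with the argument for \eqref{eq_drop}.
We form the renewal sum from only the part of the reward \emph{above} a level.
This sum takes all its values in $[0,K]$, so it satisfies \eqref{eq_drop} trivially.
The part of the reward that was cut off on the left is monotone, so it can be bounded on each sample path.
We are not aware of an earlier proof that uses this splitting.\footnote{Our accounts of \cite{zheng,benkherouf,bensoussan,fx,fk} rest on abstracts, secondary descriptions and recollection, not on a line-by-line comparison. No result from any cited work is used in our proofs.}
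The only analytical tools that remain are dominated convergence and the extreme and intermediate value theorems.

Section~\ref{sec_model} states the model.
Section~\ref{sec_analysis} contains the theorem and its complete proof.
Section~\ref{sec_algorithm}, which the proof does not need, explains how to compute the policy and recovers the equations of \cite{xsj} for Poisson arrivals and a differentiable reward.
Section~\ref{sec_conclude} concludes.

\section{Modeling and Formulation}
\label{sec_model}

This section recalls the model of \cite{xsj} and fixes the notation.

\subsection{Modeling}

Vehicles $k=0,1,2,\ldots$ enter a coordinating zone at times $T_0=0$ and $T_k=X_1+\cdots+X_k$.
The inter-arrival times $X_k$ are independent and identically distributed with values in $[0,\infty)$.
We assume neither a density nor a finite mean.

Crossing the zone at nominal speed takes time $t_0>0$.
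The action for vehicle $k$ is its \emph{time reduction} $A_k$, which is negative if the vehicle slows down.
The state is its \emph{predicted headway} $S_k\in\mathbb{R}$, the time reduction with which it would meet the preceding vehicle at the junction.
Overtaking is not allowed, so
\begin{align}
\label{eq_dynamics}
A_k\le S_k,\qquad A_k<t_0,\qquad S_{k+1}=A_k+X_{k+1}.
\end{align}
Vehicle $k$ \emph{merges} if $A_k=S_k$.

\subsection{MDP for coordinated platooning}

A vehicle with time reduction $a$ earns $G(a)$ if it merges, and it forfeits the platooning bonus $K$ if it does not:
\begin{align*}
R(s,a)=G(a)-K\,\ind\{a<s\}.
\end{align*}
We work with the generic reward of \cite[Definition 1 and Assumption 1]{xsj}.

\begin{asm}
\label{asm_G}
The function $G\colon(-\infty,t_0)\to\mathbb{R}$ is concave and tends to $-\infty$ at both ends of its domain, and $K=G(0)>0$.
\end{asm}

Thus $G$ is continuous and has a maximizer $c_N$.
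It is nondecreasing to the left of $c_N$ and nonincreasing to the right.
We set $G=-\infty$ on $[t_0,\infty)$ and write
\begin{align*}
[\theta_N',\theta_N]=\{a: G(a)\ge G(c_N)-K\}.
\end{align*}
The subscript $N$ only serves to match the notation of \cite{xsj}.

A policy $\pi$ chooses actions subject to \eqref{eq_dynamics}.
It may be randomized and may depend on the past, but not on the future: $X_{k+1}$ is independent of $(S_0,A_0,\ldots,S_k,A_k)$.
For a discount factor $0<\gamma<1$, its value from $S_0=s$ is
\begin{align*}
V^\pi(s)=\sum_{k=0}^\infty\gamma^k\,\E R(S_k,A_k).
\end{align*}
Since $R$ is bounded above, this is well defined in $[-\infty,\infty)$.

\begin{pro}
\label{pro_main}
Find a policy that attains $V^*(s)=\sup_\pi V^\pi(s)$ for every $s\in\mathbb{R}$.
\end{pro}

\section{Optimal Policy under General Arrival Processes}
\label{sec_analysis}

The following is Theorem 1 of \cite{xsj}, together with bounds on the parameters as in Proposition 2 of that paper and a formula for the value.

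\begin{thm}
\label{thm_general}
Under Assumption~\ref{asm_G}, there are constants $c$ and $\theta$ with $\theta_N'<c\le c_N<\theta\le\theta_N$ such that the stationary policy
\begin{align}
\label{eq_policy}
\mu^*(s)=\begin{cases}s & s\le\theta,\\ c & s>\theta\end{cases}
\end{align}
solves Problem~\ref{pro_main}. Moreover,
\begin{align}
\label{eq_value}
V^*(s)=\sum_{k=0}^\infty\gamma^k\,\E\,G\big(\min\{s+T_k,\theta\}\big).
\end{align}
\end{thm}

The parameters have a simple meaning.
Charge every vehicle a toll $\rho$, and call any reward in excess of the toll a surplus.
Set the toll so that a platoon started at the best possible point collects an expected discounted surplus of exactly $K$, the bonus that its leader gives up.
Then $c$ is that starting point, and $\theta$ is the headway at which the surplus runs out.

We construct $\rho$ in Section~\ref{sub_level}.
In Section~\ref{sub_bound}, we bound the value of every policy and check that $\mu^*$ attains the bound.

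\subsection{Choice of the level}
\label{sub_level}

Write $x^+=\max\{x,0\}$. For $\rho,s\in\mathbb{R}$, define the discounted surplus
\begin{align*}
U_\rho(s)=\sum_{k=0}^\infty\gamma^k\,\E\big(G(s+T_k)-\rho\big)^+.
\end{align*}
Conditioning on $X_1$ gives
\begin{align}
\label{eq_renewal}
U_\rho(s)=\big(G(s)-\rho\big)^++\gamma\,\E U_\rho(s+X_1).
\end{align}

\begin{prp}
\label{prp_level}
There exist $\rho\ge G(c_N)-K$ and $c\le c_N$ such that $G(c)>\rho$ and
\begin{align*}
0\le U_\rho(s)\le U_\rho(c)=K\qquad\text{for all } s\in\mathbb{R}.
\end{align*}
\end{prp}

\begin{proof}
The function $(G-\rho)^+$ is continuous on $\mathbb{R}$ with compact support.
By dominated convergence, the nonnegative function $U_\rho$ is continuous and vanishes at $\pm\infty$, so it attains a maximum $M(\rho)$.
Since $|U_\rho-U_{\rho'}|\le|\rho-\rho'|/(1-\gamma)$ everywhere, $M$ is continuous.
Now $M(G(c_N))=0$, while the term $k=0$ at $s=c_N$ shows that $M(G(c_N)-K)\ge K$.
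Hence $M(\rho)=K$ for some $\rho\ge G(c_N)-K$.

Like $(G-\rho)^+$, the function $U_\rho$ is nonincreasing on $[c_N,\infty)$, so it has a maximizer $c\le c_N$.
At $s=c$, Equation~\eqref{eq_renewal} gives $K\le(G(c)-\rho)^++\gamma K$.
Therefore $G(c)>\rho$.
\end{proof}

\subsection{An attainable upper bound}
\label{sub_bound}

Fix these $\rho$ and $c$, and write $U=U_\rho$. Define $\theta'$, $\theta$ and the left shortfall $L$ by
\begin{align*}
[\theta',\theta]=\{a:G(a)\ge\rho\},\qquad L(a)=\rho-G\big(\min\{a,\theta'\}\big).
\end{align*}
Then $G(\theta')=G(\theta)=\rho$, and Proposition~\ref{prp_level} gives
\begin{align}
\label{eq_order}
\theta_N'\le\theta'<c\le c_N<\theta\le\theta_N<t_0.
\end{align}
In particular, the policy \eqref{eq_policy} is feasible.
The function $U$ vanishes on $[\theta,\infty)$.
The function $L$ is nonincreasing and vanishes on $[\theta',\infty)$.
Inspecting the cases $a<\theta'$, $\theta'\le a\le\theta$ and $a>\theta$, we see that
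\begin{align}
\label{eq_split}
G(a)\le G\big(\min\{a,\theta\}\big)=\rho+\big(G(a)-\rho\big)^+-L(a).
\end{align}

\begin{prp}
\label{prp_bound}
For every policy $\pi$ and every $s\in\mathbb{R}$,
\begin{align}
\label{eq_bound}
V^\pi(s)\le\frac{\rho}{1-\gamma}+U(s)-\sum_{k=0}^\infty\gamma^k\,\E L(s+T_k),
\end{align}
with equality for $\pi=\mu^*$.
\end{prp}

\begin{proof}
We have $0\le U\le K$, and \eqref{eq_dynamics} implies $A_k\le s+T_k$. Hence, on every sample path,
\begin{align}
-K\,\ind\{A_k<S_k\}&\le U(S_k)-U(A_k),\label{eq_jump}\\
-L(A_k)&\le-L(s+T_k).\label{eq_left}
\end{align}
Add these two inequalities to \eqref{eq_split} with $a=A_k$, and take expectations.
By \eqref{eq_renewal} and the independence of $X_{k+1}$ and $A_k$, the expectation of $U(A_k)-(G(A_k)-\rho)^+$ is $\gamma\,\E U(S_{k+1})$. So
\begin{align*}
\E R(S_k,A_k)\le\rho+\E U(S_k)-\gamma\,\E U(S_{k+1})-\E L(s+T_k).
\end{align*}
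Multiply by $\gamma^k$ and sum over $k$.
The series on the right converge, since $U$ is bounded and $0\le L(s+T_k)\le L(s)$.
The terms in $U$ telescope to $U(s)$, which proves \eqref{eq_bound}.

Under $\mu^*$, each of the three inequalities is an equality:
\begin{itemize}
\item[(i)] In \eqref{eq_split}, we always have $a=A_k\le\theta$.
\item[(ii)] In \eqref{eq_jump}, both sides are $0$ if vehicle $k$ merges. Otherwise $S_k>\theta$ and $A_k=c$, so both sides are $-K$.
\item[(iii)] In \eqref{eq_left}, we have $A_k=s+T_k$ as long as all vehicles merge. From the first non-merging vehicle onward, $s+T_k\ge A_k\ge c>\theta'$, so both sides are $0$.
\end{itemize}
Hence $\mu^*$ attains the bound.
\end{proof}

Proposition~\ref{prp_bound} shows that $\mu^*$ is optimal from every state, and \eqref{eq_order} locates its parameters.
By the identity in \eqref{eq_split}, the right-hand sides of \eqref{eq_bound} and \eqref{eq_value} agree.
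This proves Theorem~\ref{thm_general}.\hfill$\square$

\begin{rem}
\label{rem_value}
The properties of the value function found in \cite{xsj} can now be read off.
Put $Z=G(\theta)/(1-\gamma)$.
By \eqref{eq_value}, $V^*$ is continuous, is nonincreasing on $[c_N,\infty)$, and satisfies
\begin{align*}
V^*(s)=\begin{cases}G(s)+\gamma\,\E V^*(s+X_1) & s\le\theta,\\ Z & s\ge\theta.\end{cases}
\end{align*}
By the equality case of \eqref{eq_bound}, $\max V^*=V^*(c)=Z+K$.
The same equality writes $V^*$ as a function with values in $[0,K]$ plus a nondecreasing function.
This is why \eqref{eq_drop} needs no argument of its own.
\end{rem}

\begin{rem}
Concavity was used only to know that $G$ is continuous, nondecreasing up to $c_N$, and nonincreasing afterwards.
The theorem therefore holds for every such $G$ that tends to $-\infty$ at both ends of its domain, and for every bonus $K>0$.
\end{rem}

\section{Solution Algorithm}
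\label{sec_algorithm}

The proof is constructive. We record what it gives for general and for Poisson arrivals.

\subsection{Bisection on the level}

The function $M$ is continuous and nonincreasing, and the equation $M(\rho)=K$ has only one root.
Indeed, let $\rho$ be a root and let $c$ maximize $U_\rho$.
Then $G(c)>\rho$ by \eqref{eq_renewal}, as before.
For $\rho'<\rho$, a termwise comparison gives $M(\rho')\ge U_{\rho'}(c)\ge K+\rho-\rho'>K$.
Bisection on $[G(c_N)-K,\,G(c_N)]$ therefore converges to $\rho$.
The threshold $\theta$ is then the larger solution of $G(\theta)=\rho$, and $c$ is any maximizer of $U_\rho$ on $[\theta_N',c_N]$.

\subsection{Optimal strategy under Poisson arrivals}

Formula~\eqref{eq_value} also gives Theorem 2 of \cite{xsj}, through the differential equation used there.

\begin{thm}
\label{thm_poisson}
Suppose that Assumption~\ref{asm_G} holds, that $G$ is differentiable, and that the $X_k$ are exponential with rate $\lambda$.
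Put $\kappa=\lambda(1-\gamma)$.
Then the parameters $c$ and $\theta$ constructed above and the constant $Z=V^*(\theta)$ satisfy
\begin{align*}
(1-\gamma)Z&=G(\theta),\\
\kappa(Z+K)&=\lambda G(c)-G'(c),\\
Ze^{-\kappa\theta}-(Z+K)e^{-\kappa c}&=\int_c^\theta e^{-\kappa t}\big(G'(t)-\lambda G(t)\big)\,\mathrm{d}t.
\end{align*}
\end{thm}

\begin{proof}
The first equation is in Remark~\ref{rem_value}.
For $k\ge1$, the density of $T_k$ is $\lambda^kx^{k-1}e^{-\lambda x}/(k-1)!$.
With weights $\gamma^k$, these densities sum to $\gamma\lambda e^{-\kappa x}$.
For $s\le\theta$, Equation~\eqref{eq_value} thus becomes
\begin{align*}
V^*(s)=G(s)+\gamma\lambda\int_s^\infty e^{-\kappa(t-s)}G\big(\min\{t,\theta\}\big)\,\mathrm{d}t.
\end{align*}
Differentiating gives $(V^*)'=G'-\lambda G+\kappa V^*$ on $(-\infty,\theta)$.
The derivative vanishes at the maximizer $c$, where $V^*(c)=Z+K$, and this is the second equation.
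Integrating $(e^{-\kappa s}V^*)'=e^{-\kappa s}(G'-\lambda G)$ from $c$ to $\theta$ gives the third.
\end{proof}

\section{Concluding Remarks}
\label{sec_conclude}

We have proved the threshold theorem of Xiong, Sha and Jin for the discounted infinite-horizon problem, under their assumptions on the reward and for arbitrary renewal arrivals.
The proof chooses one level and adds three inequalities, each of which is tight for the threshold policy.
It bypasses, and does not reprove, the finite-horizon statements that serve as intermediate steps in \cite{xsj}.

The argument uses $\gamma<1$ to bound the surplus and to show that $G(c)>\rho$, and it uses stationarity so that one level serves all vehicles.
Average rewards, time-varying traffic, and networks of junctions would each need further work.

\end{document}
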